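# Generalized Vector Variational Inequalities on Compact Invex Sets, with an Exact Criterion for Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang proved that a generalized vector variational inequality with continuous operator $T$ and kernel $\phi$ is solvable if the feasible set $K$ is compact and convex and $y\mapsto\langle T(x),\phi(y,x)\rangle$ is cone-convex. We prove an existence theorem which contains this result. It also applies, with neither convexity assumption, to every compact $\phi$-connected (invex) absolute neighborhood retract of nonzero Euler characteristic. If $\phi$ is skew and vanishes only on the diagonal, every compact $\phi$-connected subset of a Banach space is shown to be convex, so that no topological assumption is needed.

For a compact polyhedron $K$, we determine all possible solution sets. Finitely many flat pieces of $K$ are assigned integer indices, computed by counting simplices. A closed subset of $K$ is the solution set for some continuous $T$ and $\phi$ making $K$ $\phi$-connected if and only if it meets the closure of every piece of nonzero index. This gives a necessary and sufficient condition for all such problems on $K$ to be solvable. The condition can hold on a connected polyhedron of Euler characteristic zero.

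**Key Words.** Generalized vector variational inequalities, invex sets, nonconvex polyhedra, topological degree, necessary and sufficient conditions.

## 1. Introduction

Variational inequalities in which the difference $y-x$ is replaced by a kernel $\phi(y,x)$ express the optimality conditions of invex programs (Refs. 1 and 2). Yang (Ref. 3) combined them with the vector variational inequalities of Giannessi (Ref. 4).

Let $K$ be a nonempty compact subset of a real Banach space $X$. Let $P\ne R^m$ be a convex cone of $R^m$ with nonempty interior, and write $z<0$ for $z\in-\operatorname{int}P$. Note that $0\notin\operatorname{int}P$. Throughout, $T:K\to L(X,R^m)$ is continuous. A *kernel* is a map $\phi:K\times K\to X$ which is continuous in its second argument and satisfies $\phi(x,x)=0$. Put
$$F(x,y)=\langle T(x),\phi(y,x)\rangle .$$
We study the problem

(GVVI) find $x\in K$ such that $F(x,y)\not<0$, $\forall y\in K$.

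Its solution set is closed, hence compact. The existence theorem of Ref. 3 reads as follows.

**Theorem 1.1.** See Ref. 3, Theorem 3.3. If $K$ is convex, $\phi$ is continuous, and $F(x,\cdot)$ is $P$-convex for every $x\in K$, then (GVVI) has a nonempty compact solution set.

These assumptions leave little room for invexity. Suppose that $m=1$, $P=R_+$, and $T=f'$, where
$$f(y)-f(x)\ge\alpha(x,y)F(x,y),\qquad \alpha(x,y)>0 .$$
If $x\in[y_1,y_2]$, the convexity of $F(x,\cdot)$ gives $F(x,y_i)\ge0$ for some $i$. Thus, $f$ must be quasiconvex.

The natural assumption for invex problems is instead that $K$ be *$\phi$-connected*, or *invex* (Ref. 3, Remark 3.2):
$$x+t\phi(y,x)\in K,\qquad\forall x,y\in K,\ t\in[0,1].$$

On convex sets, the convexity of $F(x,\cdot)$ can be relaxed to conditions of diagonal type (Refs. 5 and 6). Later vector results based on the Brouwer and KKM theorems may be found in Refs. 7 and 8.

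On nonconvex sets, the closest results concern zeros of fields with values in the Clarke tangent cone (Refs. 9–12). Ben-El-Mechaiekh and Kryszewski (Ref. 10) proved that a zero exists on a compact *$L$-retract* with Euler characteristic $\chi(K)\neq0$. An $L$-retract is a set with a neighborhood retraction $r$ satisfying $\|r(x)-x\|\le L\operatorname{dist}(x,K)$. Cornet and Czarnecki (Ref. 11) treated compact epi-Lipschitz subsets of $R^n$. On such a set, all these fields have zeros if and only if some component has nonzero Euler characteristic.

We obtain three results.

(i) Theorem 3.1 contains Theorem 1.1. It gives solvability on every compact $\phi$-connected absolute neighborhood retract (ANR) with $\chi(K)\ne0$. For $L$-retracts, this last conclusion can also be deduced from Ref. 10. For general ANRs, it becomes false if $\phi$-connectedness is weakened to Clarke tangency.

(ii) If $K$ is $\phi$-connected and $\phi$ is skew and nonzero off the diagonal, solvability requires no further assumption on the compact set $K$ (Theorem 2.1 and Corollary 3.1).

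(iii) On an arbitrary compact polyhedron, the Euler characteristics of the components no longer decide the question. Theorem 5.1, our main result, describes exactly which sets occur as solution sets when $K$ is $\phi$-connected. In particular, it decides whether the empty set occurs.

The paper is arranged as follows. Section 2 deals with invex sets, and Section 3 with existence in Banach spaces. Section 4 defines and computes the indices of a polyhedron. Section 5 proves the necessary and sufficient condition.

## 2. Generalized Convex Sets

**Definition 2.1.** A continuous map $v:K\to X$ is a *feasible field* if $[x,x+v(x)]\subset K$ for all $x\in K$. A kernel is *skew* if $\phi(y,x)=-\phi(x,y)$, and *nondegenerate* if $\phi(y,x)\ne0$ for $y\ne x$.

**Example 2.1.** Let $K=\{x\in R^2:1\le|x|\le2\}$, let $J$ be the rotation through a right angle, and put
$$v(x)=\epsilon\,[(3-2|x|)x+Jx].$$
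This field has no zero and points strictly inward on both boundary circles. For small $\epsilon>0$, it is feasible and $|v|\le1/4$. Hence, $K$ is $\phi_1$-connected for the nondegenerate kernel
$$\phi_1(y,x)=|y-x|\,v(x)/4 .$$
Let $h(x)=3Jx/(2|x|)$ and $\eta(s)=\max\{1-10s,0\}$. Then, $K$ is also $\phi_2$-connected for the skew kernel
$$\phi_2(y,x)=\eta(|y-h(x)|)\,v(x)-\eta(|x-h(y)|)\,v(y).$$
Indeed, the two terms are never both nonzero, and the second is nonzero only when $x$ is within $1/10$ of the circle of radius $3/2$.

**Definition 2.2.** The set $K$ has *property* (D) if every continuous map $K\to K$ homotopic to the identity has a fixed point.

Compact convex sets have property (D), by the Schauder theorem. So do compact ANRs with $\chi(K)\ne0$, by the Lefschetz theorem (Ref. 13).

A sum of feasible fields need not be feasible. We handle sums by taking the steps one after another, as in the Lie–Trotter product formula.

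**Lemma 2.1.** If $K$ has property (D), then every finite sum of feasible fields has a zero.

**Proof.** Let $v=v_1+\dots+v_N$ with each $v_j$ feasible, and suppose that $\delta=\min_K\|v\|>0$. For $x\in K$ and $t\in[0,1]$, define
$$x_0=x,\qquad x_j=x_{j-1}+tv_j(x_{j-1}),\qquad g_t(x)=x_N .$$
Each $x_j$ lies in $K$, so $g_t$ is a homotopy of self-maps of $K$ starting at the identity. Moreover,
$$g_t(x)-x=t\sum_{j=1}^N v_j(x_{j-1}),\qquad \|x_j-x\|\le t\sum_{i=1}^N\max_K\|v_i\| .$$
By uniform continuity, for small $t>0$ we have $\|g_t(x)-x-tv(x)\|<t\delta$ on $K$. Then, $g_t$ has no fixed point, contrary to (D). □

The two properties in Example 2.1 cannot be combined on any nonconvex compact set. The last step of the following proof uses the idea of Aumann and Kosiński of recognizing convex sets by their acyclic sections (Refs. 14 and 15).

**Theorem 2.1.** If the compact set $K\subset X$ is $\phi$-connected for a skew nondegenerate kernel $\phi$, then $K$ is convex.

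**Proof.** The closed span of $K$ is separable and contains the values of $\phi$. It admits an injective bounded linear map into $\ell^2$, which is a homeomorphism on $K$. So, we may assume that $X=\ell^2$, with scalar product $l\cdot x$.

Call a nonempty compact space *acyclic* if its reduced rational Čech cohomology vanishes. We use two facts from Ref. 16, Chapter 6:

- The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies.
- A continuous surjection of compact metric spaces with acyclic fibers induces an isomorphism in cohomology (Vietoris–Begle theorem).

We claim that every nonempty set
$$K(l,c)=\{x\in K:l\cdot x\le c\}$$
is acyclic.

Suppose first that $l$ has a unique minimizer $x_0$ on $K$. For $y\ne x_0$, the point $x_0+\phi(y,x_0)$ belongs to $K\setminus\{x_0\}$. Hence,
$$l\cdot\phi(x_0,y)=-\,l\cdot\phi(y,x_0)<0 .$$
Thus, $g(y)=y+\phi(x_0,y)$ maps $K(l,c)$ into itself and is homotopic there to the identity.

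Let $l\cdot x_0<c'\le c$. On the compact set $\{y\in K:l\cdot y\ge c'\}$, the map $g$ lowers $l$ by at least a fixed positive amount. So, some iterate of $g$ maps $K(l,c)$ into $K(l,c')$. It follows that restriction from $K(l,c)$ to $K(l,c')$ is injective in cohomology. The sets $K(l,c')$ decrease to $\{x_0\}$, and therefore $K(l,c)$ is acyclic. The case $c=l\cdot x_0$ is trivial.

Functionals with a unique minimizer are dense. Indeed, let $x\in K$ be a farthest point from $sl$, where $s>0$. Then,
$$2(sl-x)\cdot(y-x)\ge\|y-x\|^2,\qquad\forall y\in K .$$
So, $x$ is the unique minimizer of $l-x/s$, and this functional tends to $l$ as $s\to\infty$.

For arbitrary $l$, choose such functionals $l_k$ with $|(l_k-l)\cdot x|\le4^{-k}$ on $K$. The sets $K(l_k,c+2\cdot4^{-k})$ decrease to $K(l,c)$. This proves the claim. In particular, $K$ is acyclic.

Now suppose that $p\in(\operatorname{co}K)\setminus K$. By compactness, there is a finite-dimensional subspace $E$ on which $x-p$ has nonzero orthogonal projection for every $x\in K$. Let $S$ be the unit sphere of $E$, and let
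$$Y=\{(x,l)\in K\times S:\ l\cdot(x-p)\le0\}.$$
The fibers of $Y\to K$ are closed hemispheres. The fibers of $Y\to S$ are the sets $K(l,l\cdot p)$, which are nonempty because $p\in\operatorname{co}K$. Hence, the acyclic set $K$ has the cohomology of a sphere, a contradiction. □

## 3. Generalized Vector Variational Inequalities

The following hypothesis covers both the convex and the invex situation:

(H) There is a kernel $\psi$ such that $K$ is $\psi$-connected and
$$0\notin\operatorname{co}\{\psi(y,x):y\in K,\ F(x,y)<0\},\qquad\forall x\in K. \tag{1}$$

**Remark 3.1.**

(i) If $K$ is convex and $\psi(y,x)=y-x$, then (1) is the diagonal condition $x\notin\operatorname{co}\{y:F(x,y)<0\}$. It holds under the assumptions of Theorem 1.1. Indeed, if $x=\sum\lambda_jy_j$ were a convex combination with $F(x,y_j)<0$, then
$$0=F(x,x)\in\sum\lambda_jF(x,y_j)-P\subset-\operatorname{int}P .$$

(ii) If $K$ is $\phi$-connected, then (H) holds with $\psi=\phi$, for every $T$. Indeed, $T(x)$ maps the convex hull in (1) into $-\operatorname{int}P$.

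**Lemma 3.1.** Assume (H). If a compact set $A\subset K$ contains no solution of (GVVI), then some finite sum of feasible fields on $K$ has no zero on $A$.

**Proof.** Finitely many of the open sets $O_j=\{x\in K:F(x,y_j)<0\}$ cover $A$. Choose continuous functions $\lambda_j:K\to[0,1]$, vanishing outside $O_j$, whose sum is positive on $A$. The fields $\lambda_j(x)\psi(y_j,x)$ are feasible. By (1), their sum has no zero on $A$. □

**Theorem 3.1.** If the compact set $K$ has property (D) and (H) holds, then (GVVI) has a nonempty compact solution set.

**Proof.** If there were no solution, Lemma 3.1 with $A=K$ would contradict Lemma 2.1. □

By Remark 3.1(i), Theorem 1.1 is a special case.

**Corollary 3.1.** Let $K$ be compact and $\phi$-connected. Then, (GVVI) is solvable for every continuous $T$ in each of the following cases:

(i) $K$ is an ANR with $\chi(K)\ne0$;

(ii) $\phi$ is skew and nondegenerate.

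**Proof.** Apply Theorem 3.1 and Remark 3.1(ii). In case (ii), property (D) follows from Theorem 2.1. □

**Remark 3.2.** In Example 2.1, take $P=R_+$ and $T=-v$. With either kernel, there is no solution. Thus, $\chi(K)\ne0$ cannot be omitted in (i), and neither property of $\phi$ can be omitted in (ii).

**Example 3.1.** Remove the cusp $\{x_1>0,\ 0<x_2<x_1^2\}$ from the closed unit disc. The remaining set $K$ is homeomorphic to a disc, so Corollary 3.1(i) applies. It is not an $L$-retract. The vertical segment across the cusp at $x_1=s$ has length $s^2$, whereas every path in $K$ joining its ends reaches the half-plane $x_1\le0$.

**Example 3.2.** Clarke tangency cannot replace $\phi$-connectedness in Corollary 3.1(i). Consider the topological disc
$$K=\{(s^2\cos\theta,\ s^2\sin\theta,\ s):0\le s\le1,\ \theta\in R\}$$
and the field
$$v=(1-s)(2s\cos\theta,\ 2s\sin\theta,\ 1)+s^2(-\sin\theta,\ \cos\theta,\ 0).$$
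It is continuous and has no zero. It is tangent to the surface for $s>0$, and to the boundary circle for $s=1$. At the origin it equals $(0,0,1)$, which belongs to the Clarke cone, as one sees by moving along meridians. With $P=R_+$, $T=-v$, and $\phi(y,x)=|y-x|v(x)$, there is no solution.

## 4. Indices of a Polyhedron

From now on, $K\subset R^n$ is a nonempty compact polyhedron, that is, a finite union of convex polytopes. Fix a finite linear triangulation of $K$. Simplices are understood to be relatively open.

The *carrier* of $x$ is the simplex containing $x$. We write $\operatorname{dir}\sigma$ for the direction space of a simplex $\sigma$. We write $\operatorname{st}\sigma$ for the union of the simplices having $\sigma$ as a face, including $\sigma$ itself. This set is open in $K$.

Define
$$B(x)=\{u:x+tu\in K\text{ for all small }t>0\},\qquad C(x)=\{v:B(x)+v\subset B(x)\}.$$
The cone $B(x)$ is closed, and $K$ coincides with $x+B(x)$ near $x$. The set $C(x)\subset B(x)$ is a closed convex cone. It is the Clarke tangent cone, but we use only the definition above.

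Both cones depend only on the carrier $\sigma$ of $x$, and
$$\operatorname{dir}\sigma\subset C(\sigma)\subset C(x'),\qquad\forall x'\in\operatorname{st}\sigma. \tag{2}$$
For the second inclusion, it suffices to take $x'$ near $x$. If $u\in B(x')$ and $v\in C(x)$, then $x'-x+tu+tv\in B(x)$ for small $t>0$. Hence, $u+v\in B(x')$.

A *tangent field* is a continuous map $v$ with $v(x)\in C(x)$ for all $x$. Unless otherwise stated, it is defined on $K$.

**Lemma 4.1.** Every finite sum of feasible fields is a tangent field.

**Proof.** Let $v$ be feasible and $u\in B(x)$. For small $t>0$, we have $x+tu+tv(x+tu)\in K$, and so $u+v(x+tu)\in B(x)$. Letting $t\to0$ gives $v(x)\in C(x)$. The statement for sums follows because $C(x)$ is a convex cone. □

**Definition 4.1.** A point or simplex is *two-sided* if its cone $C$ is a linear subspace, and *one-sided* otherwise. A *plate* is a connected component $M$ of a nonempty set $\{x\in K:C(x)=V\}$, where $V=V_M$ is a linear subspace.

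Let $x_0\in M$. Near $x_0$, the set $K$ is invariant under small translations in $V_M$. Any nearby $x\in K$ has $x-x_0\in C(x)$, by (2). Hence, $M$ coincides with $x_0+V_M$ near $x_0$.

It follows that each plate is open in a translate of $V_M$. It is also a union of simplices, so there are finitely many plates. Let $\pi_M$ be the orthogonal projection on $\operatorname{aff}M$, and put
$$q_M(x)=x-\pi_M(x).$$

The next definition adapts the radial fields of M.-H. Schwartz (Ref. 17). Our fields need not be tangent to the strata of $K$, and condition (R2) accounts for this.

**Definition 4.2.** A tangent field $v$ is *outward* if, for each plate $M$, we have $v\cdot q_M\ge0$ in a neighborhood of $M$. A tangent field $\rho$ is *radial* if:

(R1) each plate $M$ has a neighborhood $U$ in $K$ with $\rho\cdot q_M>0$ on $U\setminus M$;

(R2) $\rho(x)\notin-C(x)$ at every one-sided point $x$.

Radial fields are outward, and positive multiples of radial fields are radial. The sum of a radial and an outward field is radial, because $\rho+v\in-C$ and $v\in C$ imply $\rho\in-C$.

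For each one-sided simplex $\sigma$, fix a vector
$$u_\sigma\in C(\sigma)\setminus(-C(\sigma)).$$
For every simplex $\sigma$, put
$$\beta_\sigma(x)=\min\{1,\operatorname{dist}(x,K\setminus\operatorname{st}\sigma)\},$$
the distance to the empty set being $+\infty$.

**Lemma 4.2.** Radial fields exist. Every tangent field is a uniform limit of outward fields.

**Proof.** Take a partition of unity $\lambda_a$, indexed by the vertices $a$, with $\operatorname{supp}\lambda_a\subset\operatorname{st}a$. Define
$$\rho(x)=\sum_a\lambda_a(x)(x-a)+\sum_{\sigma\text{ one-sided}}\beta_\sigma(x)^2u_\sigma .$$
Every term lies in $C(x)$, by (2). At a one-sided point, the term belonging to its carrier lies outside $-C(x)$. This gives (R2).

Let $x_0\in M$. Near $x_0$, only vertices of the carrier of $x_0$ contribute to the first sum, and these lie in $\operatorname{aff}M$. So, the scalar product of that sum with $q_M(x)$ is $|q_M(x)|^2$.

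In the second sum, terms with $u_\sigma\in V_M$ are orthogonal to $q_M(x)$. If $u_\sigma\notin V_M$, then $\operatorname{st}\sigma$ misses $M$, by (2), and so $\beta_\sigma(x)\le|q_M(x)|$ near $x_0$. Thus,
$$\rho\cdot q_M=|q_M|^2+O(|q_M|^3),$$
which gives (R1).

A tangent field $v$ is uniformly approximated by finite sums $\sum_j\mu_j(x)v(x_j)$. Here, $\mu_j$ is a partition of unity, and $\operatorname{supp}\mu_j$ lies near $x_j$ and inside the star of its carrier. These sums are tangent, by (2). Near $x_0\in M$, only indices with $x_0\in\operatorname{supp}\mu_j$ contribute, and for these $v(x_j)\in V_M$. Hence, the sums are outward. □

A radial field $\rho$ maps $M$ into $V_M$. Its zeros in $M$ cannot accumulate at a one-sided point, by (R2), or at a point of another plate, by (R1). So, they form a compact subset of $M$.

**Definition 4.3.** The *index* of a plate is the Brouwer degree
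$$\operatorname{ind}M=\deg(\rho|_M,M,0),$$
where $\rho$ is radial and $\operatorname{aff}M$ is identified with $V_M$ by a translation. A plate consisting of one point has index $1$.

The index does not depend on $\rho$. Indeed, the segment between two radial fields consists of radial fields, and the argument above keeps all their zeros in $M$ within one compact subset of $M$. Neither the plates nor their indices depend on the triangulation.

**Lemma 4.3.** If $\operatorname{ind}M\ne0$, then every tangent field has a zero in $\overline M$.

**Proof.** Otherwise, Lemma 4.2 gives an outward field $v$ without zeros in $\overline M$. For radial $\rho$ and small $\epsilon>0$, the radial field $v+\epsilon\rho$ has no zero in $M$. Hence, $\operatorname{ind}M=0$. □

We now compute the index. Let $\sigma$ be one-sided and $x\in\sigma$. For small $\epsilon>0$, the point $x-\epsilon u_\sigma$ either lies outside $K$ or lies in a simplex having $\sigma$ as a proper face. The outcome does not depend on $x$ or on the small number $\epsilon$. In the second case, call that simplex the *successor* of $\sigma$.

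Starting from any simplex, pass to successors as long as possible. Dimensions increase, so we either leave $K$ or stop at a two-sided simplex. If that simplex lies in $M$, we say that the initial simplex *leads to* $M$. In particular, each simplex of $M$ leads to $M$.

**Theorem 4.1.** For every plate $M$,
$$\operatorname{ind}M=\sum_{\sigma\text{ leads to }M}(-1)^{\dim\sigma}. \tag{3}$$

**Proof.** *Step 1.* We begin with a field vanishing at the barycenters, a classical device (compare Ref. 18). Let $x_a$ be the barycentric coordinates of $x$, and put
$$s(x)=\sum_ax_a^2,\qquad w(x)=\sum_ax_a\,(s(x)-x_a)\,a .$$
This field is parallel to the carrier of $x$, and it vanishes exactly at the barycenters.

Let $b$ be the barycenter of $\sigma$. Let $A_\sigma$ be the linear map equal to $-I$ on $\operatorname{dir}\sigma$ and to $I$ on its orthogonal complement. For $x\in K$ near $b$, the vector $A_\sigma(x-b)$ is also parallel to the carrier of $x$.

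If $x\in\sigma\setminus\{b\}$, both $w(x)$ and $A_\sigma(x-b)$ strictly decrease a largest barycentric coordinate of $x$. If $x\notin\sigma$ is near $b$, both strictly increase each positive coordinate $x_a$ for which $a$ is not a vertex of $\sigma$. So, their convex combinations vanish only at $b$. Using cutoff functions, we obtain a tangent field with the same zeros as $w$, equal to $A_\sigma(x-b)$ near each $b$.

*Step 2.* Suppose that the field equals $A_\sigma(x-p)$ near a zero $p$, whose carrier $\tau$ is one-sided and has $\sigma$ as a face. Let $\eta$ be a cutoff function, equal to $1$ near $p$, and supported in that neighborhood and in $\operatorname{st}\tau$. Add $\epsilon\eta(x)A_\sigma u_\tau$ to the field. The result is tangent, because
$$A_\sigma u_\tau\in u_\tau+\operatorname{dir}\sigma\subset C(\tau).$$
For small $\epsilon>0$, its only possible zero in this neighborhood is $p'=p-\epsilon u_\tau$. If $p'\in K$, the field equals $A_\sigma(x-p')$ near $p'$.

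Repeating this operation, we obtain a tangent field $v$ with one zero $p_\sigma\in M$ for each simplex $\sigma$ leading to a plate $M$, and no other zeros. Near $p_\sigma$, it equals $A_\sigma(x-p_\sigma)$. Moreover, $\operatorname{dir}\sigma\subset V_M$, so the local degree of $v|_M$ at $p_\sigma$ is $(-1)^{\dim\sigma}$.

*Step 3.* Let $x_0$ be near $p_\sigma$ and belong to a plate $N$. By (2), $V_N$ contains $x_0-p_\sigma$ and $\operatorname{dir}\sigma$. Hence, $v\cdot q_N=|q_N|^2$ near $x_0$.

Take a cutoff function $\eta$, equal to $1$ near the zeros and supported close to them. Take also a close outward approximation $\tilde v$ of $v$. Then,
$$v'=\eta v+(1-\eta)\tilde v$$
is outward, has the same zeros as $v$, and equals $v$ near them.

Let $\rho$ be radial. For small $\epsilon>0$, all zeros of the radial field $v'+\epsilon\rho$ lie near the points $p_\sigma$. By (R1), in a neighborhood of $p_\sigma$ independent of $\epsilon$, they lie in the plate of $p_\sigma$. Formula (3) follows from the stability and additivity of the degree. □

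## 5. Necessary and Sufficient Conditions

**Theorem 5.1.** Let $K\subset R^n$ be a nonempty compact polyhedron, and let $Z\subset K$ be closed, possibly empty. For any fixed $m$ and $P$ as in Section 1, the following statements are equivalent:

(i) $Z$ is the solution set of (GVVI) for some continuous $T$ and some continuous kernel $\phi$ for which $K$ is $\phi$-connected;

(ii) $Z$ is the solution set of some problem (GVVI) satisfying (H);

(iii) $Z$ meets $\overline M$ for every plate $M$ with $\operatorname{ind}M\ne0$;

(iv) $Z$ is the zero set of a tangent field.

We use the extension theorem of Hopf (Ref. 19, Chapter 5). Let $\Omega\subset R^k$, $k\ge1$, be a compact connected smooth $k$-manifold with boundary. Then, every continuous map $\partial\Omega\to R^k\setminus\{0\}$ of total degree zero extends to a continuous map $\Omega\to R^k\setminus\{0\}$.

**Proof.** (i) ⇒ (ii). This is Remark 3.1(ii).

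(ii) ⇒ (iii). If $Z$ misses $\overline M$, Lemmas 3.1 and 4.1 give a tangent field without zeros in $\overline M$. By Lemma 4.3, $\operatorname{ind}M=0$.

(iii) ⇒ (iv). Choose $z_M\in Z\cap\overline M$ for each plate of nonzero index, and let $Z_0$ be the finite set of these points. Fix a radial field $\rho$.

We first construct, for every plate $M$, a continuous map
$$v_M:M\setminus Z_0\to V_M\setminus\{0\}$$
which equals $\rho$ outside a set $D_M\subset M\setminus Z_0$ that is closed in $K\setminus Z_0$.

If $M$ is a point, then $M\subset Z_0$, and we take $D_M=\varnothing$. Let $k=\dim M\ge1$. Since $M$ is connected and open in its affine hull, each compact subset of $M$ lies in the interior of a compact connected smooth $k$-manifold with boundary $\Omega\subset M$.

If $\operatorname{ind}M=0$, choose $\Omega$ containing the zeros of $\rho|_M$ in its interior. Apply Hopf's theorem, and let $D_M=\Omega\setminus Z_0$.

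Let $\operatorname{ind}M\ne0$, and write $z=z_M$. If $z\in M$, put $p=z$. Otherwise, choose a $k$-simplex $\tau\subset M$ with $z\in\overline\tau$, and a point $p\in\tau$. Choose $\Omega$ containing $p$ and the zeros of $\rho|_M$ in its interior.

There is a continuous map $h:M\to V_M$, equal to $\rho$ outside $\Omega$, which vanishes only at $p$. For $k=1$, interpolate linearly from the endpoints of $\Omega$ to the value $0$ at $p$. For $k\ge2$, prescribe a map of degree $\operatorname{ind}M$ on the boundary of a small ball about $p$. Extend it conically over the ball, and over the rest of $\Omega$ by Hopf's theorem.

If $z\in M$, take $v_M=h$ and $D_M=\Omega\setminus Z_0$.

If $z\notin M$, let $G$ be the convex hull of $z$ and a small closed ball about $p$ in $\tau$. Then, $G\setminus\{z\}\subset M$, and $z$ lies on the relative boundary $\partial G$. The set $G\setminus\{z\}$ is homeomorphic to a closed half-space, so it retracts onto $\partial G\setminus\{z\}$. Extending this retraction by the identity gives a continuous map $r:M\to M\setminus\{p\}$. Take
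$$v_M=h\circ r,\qquad D_M=(\Omega\cup G)\setminus Z_0 .$$

Next, we extend these modifications off the plates. By (2) and (R1), each $M$ has an open neighborhood $U_M$ in $K$ such that
$$\pi_M(x)\in M,\quad V_M\subset C(x)\quad(x\in U_M),\qquad \rho\cdot q_M>0\ \text{ on }U_M\setminus M. \tag{4}$$
The sets $D_M$ are finitely many disjoint closed subsets of the metric space $K\setminus Z_0$. Choose continuous functions $\eta_M:K\setminus Z_0\to[0,1]$ with pairwise disjoint supports such that $\eta_M=1$ on $D_M$ and
$$\operatorname{supp}\eta_M\subset\{x\in U_M:\pi_M(x)\notin Z_0\}.$$
On $K\setminus Z_0$, define
$$v=\rho+\sum_M\eta_M\,[(v_M-\rho)\circ\pi_M],$$
each summand being zero outside the support of $\eta_M$. By (4), this field is tangent.

It has no zero, as the following three cases show.

- If $x\in(\operatorname{supp}\eta_M)\setminus M$ for some $M$, then $v(x)\cdot q_M(x)=\rho(x)\cdot q_M(x)>0$.
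- If this does not happen and $x$ lies in a plate $M$, then $v(x)=v_M(x)\neq0$.
- In the remaining case, $x$ is one-sided and $v(x)=\rho(x)\ne0$.

The field
$$\bar v(x)=\min\{1,\operatorname{dist}(x,Z)\}\,v(x)/|v(x)|,$$
extended by zero on $Z_0$, is tangent on $K$ and has zero set $Z$.

(iv) ⇒ (i). Let $\bar v$ be a tangent field with zero set $Z$. If $K$ is finite, then $Z=K$, and we take $T=0$, $\phi=0$. So, assume that $K$ contains a segment.

For a unit vector $u\in C(\sigma)$, the field $\beta_\sigma u$ is feasible. Indeed, suppose that $[x,x+tu]\subset K$ and $0\le t<\beta_\sigma(x)$. Then, $x+tu\in\operatorname{st}\sigma$, and the segment can be prolonged in $K$, by (2). Since $K$ is closed, it can be prolonged up to $t=\beta_\sigma(x)$.

List these fields as $w_1,w_2,\dots$, with repetitions if necessary, using a countable dense set of unit vectors in each $C(\sigma)$. Choose continuous functions $\gamma_j:K\to[0,1]$ with disjoint supports, each nonzero at two or more points. Put
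$$\phi(y,x)=\min\{1,|y-x|\}\sum_{j\ge1}2^{-j}\gamma_j(y)\,w_j(x).$$
This is a continuous kernel. For each $y$, at most one term is nonzero, so $K$ is $\phi$-connected. For each $x$, the nonnegative multiples of the vectors $\phi(y,x)$ are dense in $C(x)$.

Fix $e\in\operatorname{int}P$, and define
$$\langle T(x),u\rangle=-(\bar v(x)\cdot u)\,e .$$
Then, $F(x,y)<0$ if and only if $\bar v(x)\cdot\phi(y,x)>0$. Hence, $x$ solves (GVVI) if and only if $\bar v(x)\cdot u\le0$ for all $u\in C(x)$. Since $\bar v(x)\in C(x)$, this means that $\bar v(x)=0$. □

**Corollary 5.1.** Let $K$ be a nonempty compact polyhedron. Consider all problems (GVVI) with continuous $T$ and $\phi$ for which $K$ is $\phi$-connected.

(i) All of them are solvable if and only if at least one of the sums (3) is nonzero.

(ii) The least possible number of solutions equals the least size of a set meeting the closures of all plates of nonzero index.

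**Proof.** Apply Theorem 5.1 to the empty set and to finite sets. □

**Example 5.1.** If $K$ is a convex polytope of dimension $k$, its only plate is its relative interior. No boundary simplex has a successor, so (3) gives the index $(-1)^k$. The possible solution sets are therefore exactly the nonempty closed subsets of $K$. This agrees with the theorem of Robbins on fixed-point sets in a ball (Ref. 20).

**Example 5.2.** Let
$$Q=[0,6]\times[0,4],\qquad W=[1,2]^2\cup[2,3]^2\cup([4,5]\times[1,2]),$$
$$K=(Q\times[0,1])\cup(W\times[1,2])\cup(Q\times[2,3]).$$
Thus, $K$ consists of two slabs joined by three pillars, two of which touch along an edge. It deformation retracts onto a circle. Hence, $\chi(K)=0$, and composing the retraction with a rotation shows that property (D) fails.

The edge $M=\{(2,2)\}\times(1,2)$ is a plate. The cone $C$ is the downward ray at its lower end and the upward ray at its upper end. Use a triangulation in which $M$ is one simplex. The simplices leading to $M$ are $M$ and its two ends, so
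$$\operatorname{ind}M=-1+1+1=1 .$$
Therefore, every problem on $K$ satisfying (H) has a solution on the closed edge.

**Example 5.3.** The criterion is not topological. Let
$$K=\{x\in R^2:1\le|x|_\infty\le2\}\cup([2,3]\times\{0\}).$$
With $J$ as in Example 2.1, the field
$$(3-2|x|_\infty)\,x+(|x|_\infty-1)\max\{2-|x|_\infty,0\}\,Jx$$
is tangent and has no zero. So, some problem in Corollary 5.1 has no solution.

Adding the segment $\{3\}\times[0,1]$ gives a homeomorphic polyhedron. Its corner $(3,0)$ is a one-point plate, and all the problems become solvable.

## 6. Conclusions

Yang's existence theorem was extended to compact sets with property (D), under hypothesis (H). On a compact $\phi$-connected ANR of nonzero Euler characteristic, no convexity of the set or of the kernel is required. For skew nondegenerate kernels, compact $\phi$-connected sets were shown to be convex.

On compact polyhedra, the indices (3) determine all possible solution sets, and hence the least number of solutions. This characterization concerns the whole class of problems on a given polyhedron. An individual problem may be solvable when all indices vanish, and we make no claim of necessity for nonpolyhedral sets.

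## References

1. PARIDA, J., SAHOO, M., and KUMAR, A., *A Variational-Like Inequality Problem*, Bulletin of the Australian Mathematical Society, Vol. 39, 1989.
2. YANG, X. Q., and CHEN, G. Y., *A Class of Nonconvex Functions and Prevariational Inequalities*, Journal of Mathematical Analysis and Applications, Vol. 169, pp. 359–373, 1992.
3. YANG, X. Q., *Generalized Convex Functions and Vector Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 79, pp. 563–580, 1993.
4. GIANNESSI, F., *Theorems of Alternative, Quadratic Programs, and Complementarity Problems*, Variational Inequalities and Complementarity Problems, Wiley, New York, pp. 151–186, 1980.
5. FAN, K., *A Generalization of Tychonoff's Fixed Point Theorem*, Mathematische Annalen, Vol. 142, pp. 305–310, 1961.
6. ZHOU, J. X., and CHEN, G., *Diagonal Convexity Conditions for Problems in Convex Analysis and Quasi-Variational Inequalities*, Journal of Mathematical Analysis and Applications, Vol. 132, pp. 213–225, 1988.
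7. CENG, L. C., LIN, Y. C., and YAO, J. C., *On Generalized Strong Vector Variational-Like Inequalities in Banach Spaces*, Journal of Inequalities and Applications, Article 94092, 2007.
8. LI, X., et al., *Existence of Solutions for η-Generalized Vector Variational-Like Inequalities*, Journal of Inequalities and Applications, Article 968271, 2010.
9. CLARKE, F. H., LEDYAEV, Y. S., and STERN, R. J., *Fixed Points and Equilibria in Nonconvex Sets*, Nonlinear Analysis, Vol. 25, pp. 145–161, 1995.
10. BEN-EL-MECHAIEKH, H., and KRYSZEWSKI, W., *Equilibria of Set-Valued Maps on Nonconvex Domains*, Transactions of the American Mathematical Society, Vol. 349, pp. 4159–4179, 1997.
11. CORNET, B., and CZARNECKI, M. O., *Existence of (Generalized) Equilibria: Necessary and Sufficient Conditions*, Communications on Applied Nonlinear Analysis, Vol. 7, pp. 21–53, 2000.
12. ĆWISZEWSKI, A., and KRYSZEWSKI, W., *Equilibria of Set-Valued Maps: A Variational Approach*, Nonlinear Analysis, Vol. 48, pp. 707–746, 2002.
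13. GRANAS, A., and DUGUNDJI, J., *Fixed Point Theory*, Springer, New York, 2003.
14. AUMANN, G., *On a Topological Characterization of Compact Convex Point Sets*, Annals of Mathematics, Vol. 37, pp. 443–447, 1936.
15. KOSIŃSKI, A., *A Theorem on Families of Acyclic Sets and Its Applications*, Pacific Journal of Mathematics, Vol. 12, pp. 317–325, 1962.
16. SPANIER, E. H., *Algebraic Topology*, McGraw-Hill, New York, 1966.
17. SCHWARTZ, M. H., *Champs Radiaux sur une Stratification Analytique*, Hermann, Paris, 1991.
18. HALPERIN, S., and TOLEDO, D., *Stiefel–Whitney Homology Classes*, Annals of Mathematics, Vol. 96, pp. 511–525, 1972.
19. HIRSCH, M. W., *Differential Topology*, Springer, New York, 1976.
20. ROBBINS, H., *Some Complements to Brouwer's Fixed Point Theorem*, Israel Journal of Mathematics, Vol. 5, pp. 225–226, 1967.
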